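# A Short Proof of the Contraction Theorem for Implicit Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit flow network computes edge flows from nodal supply and demand by iterating a map on the cycle space of a graph. For a connected graph with positive weights, balanced supply and demand, and a flow function with slopes in $[d_{\min},d_{\max}]\subset(0,\infty)$, Smith, Seccamonte, Swami, and Bullo showed that this map contracts by the factor $1-d_{\min}/d_{\max}$ and that its fixed point determines the unique equilibrium flow. We prove their full theorem from one inequality and the Banach fixed point theorem. The inequality comes from subtracting two linear equations and squaring, and it gives both the contraction and the uniqueness of the flow. The proof uses no Jacobian, matrix norm, or energy functional. It allows the flow functions to be nondifferentiable and edge-dependent under the same slope bounds, and it also bounds the error in the nodal potentials.

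## 1 Introduction

The steady state of a resistor circuit or a pipe system is set by two requirements. Flow must balance at each node, and the flow on each edge must be a prescribed increasing function of the potential difference across it. Smith et al. [1] turned these requirements into a trainable layer, the *implicit flow network* (IFN). Their main theorem [1, Theorem 2.2] shows that the layer has exactly one output and that a specific contraction $T$ computes it.

The existing arguments that we know of have two parts. An analytic part bounds the Lipschitz constant of $T$. An algebraic or variational part then shows that the fixed points of $T$ are precisely the solutions of the network equations. But an iteration of $T$ and a solution of the network are two instances of the same linear equation. An estimate proved for that equation, rather than for $T$, does the work of both parts.

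### 1.1 Contributions

This paper offers (i) a self-contained proof of all three statements of [1, Theorem 2.2], with the same map, norm, and constant. The proof needs only bounds on the chord slopes of the flow functions, so it gives (ii) the same theorem for nondifferentiable and edge-dependent flow functions that obey those bounds. The central inequality also gives (iii) geometric convergence of the nodal potentials. The contribution is the shorter argument; its ingredients are classical and are credited below.

### 1.2 Related Work

**Monotone Networks** Existence and uniqueness for networks of monotone resistors go back to Duffin [2] and Minty [3]. Subtracting two network states and using the orthogonality of cycle flows and potential differences is the standard device of that theory. The orthogonality is Tellegen's theorem [4], and the resulting sum of squares is familiar from the hypercircle method of Prager and Synge [5].

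**Contraction Methods** The map $T$ was adapted in [1] from the projection iteration of Jafarpour et al. [6]. Related contractions appear in Zarantonello's work on strongly monotone operators [7] and in the theory of projected gradient descent [8]. The closest precedents for our argument are Landau and Miranker [9], who compose an orthogonal projection with a slope-bounded scalar nonlinearity, and the polarization method [10], which replaces a nonlinear law by a linear law with a source term. We borrow this last viewpoint. Recently, Alizadeh et al. [11] analyzed a different iteration for monotone circuits, based on Peaceman–Rachford splitting, and bounded its errors in both currents and voltages.

### 1.3 Preliminaries and Notation

Let $G$ be a connected undirected graph with $n$ nodes, $m$ arbitrarily oriented edges, signed incidence matrix $B\in\mathbb R^{n\times m}$, and weights $a\in\mathbb R^m_{>0}$. We write $[a]=\operatorname{diag}(a)$, $L=B[a]B^\top$, and $M^\dagger$ for the pseudoinverse of $M$. Edge vectors are measured in the norm $\|\cdot\|_{2,[a]^{-1}}$ of [1], abbreviated as

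$$\|v\|^2=\sum_e v_e^2/a_e .$$

Since $x^\top Lx=\sum_e a_e(B^\top x)_e^2$ and $G$ is connected, $\ker(L)=\ker(B^\top)=\operatorname{span}(\mathbb 1)$. Taking orthogonal complements gives $\operatorname{Img}(L)=\operatorname{Img}(B)=\mathbb 1^\perp$. Because $MM^\dagger$ fixes $\operatorname{Img}(M)$,

$$LL^\dagger B=B,\qquad BB^\dagger u=u\quad\text{for all }u\in\mathbb 1^\perp . \tag{1}$$

We use the Banach fixed point theorem in its usual form: a self-map of a nonempty complete metric space with Lipschitz constant less than 1 has exactly one fixed point, and its iterates converge to that point from every initial condition.

## 2 Implicit Flow Networks

The trainable parameters of an IFN stay fixed while it is evaluated, so we omit them.

**Definition 2.1** (Flow Network). A *flow network* consists of a graph $G$ as in Section 1.3, a supply / demand vector $u\in\mathbb 1^\perp$, constants $0<d_{\min}\le d_{\max}$, and functions $h_e:\mathbb R\to\mathbb R$, one per edge, such that

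$$d_{\min}\le\frac{h_e(s)-h_e(t)}{s-t}\le d_{\max}\qquad\text{whenever }s\ne t. \tag{2}$$

Let $h$ act on $\mathbb R^m$ by applying $h_e$ to entry $e$. A *solution* is a pair $(f,x)\in\mathbb R^m\times\mathbb R^n$ with

$$Bf=u,\qquad f=[a]\,h(B^\top x). \tag{3}$$

In [1], all edges share one differentiable function with derivative in $[d_{\min},d_{\max}]$, and the output of the IFN is the flow $f$ in (3). Such a function satisfies (2) by the mean value theorem. Condition (2) also admits piecewise linear functions, such as those built from ReLU units. It makes each $h_e$ continuous, strictly increasing, and unbounded in both directions, so $h^{-1}$ is defined on all of $\mathbb R^m$.

### 2.1 Computing the Flows

Following [1], define

$$P=I_m-[a]B^\top L^\dagger B,\qquad T(z)=P\Big(z-d_{\min}[a]\,h^{-1}\big([a]^{-1}(z+B^\dagger u)\big)\Big). \tag{4}$$

By (1), $BP=0$, so $T$ maps the cycle space $\ker(B)$ into itself.

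**Theorem 2.2** (Contraction and Well-Posedness). *For every flow network in the sense of Definition 2.1, set $q=1-d_{\min}/d_{\max}$. Then:*

1. *$\|T(z)-T(z')\|\le q\,\|z-z'\|$ for all $z,z'\in\ker(B)$;*
2. *$T$ has exactly one fixed point $z^*\in\ker(B)$, and the iterates $z^{(k+1)}=T(z^{(k)})$ converge to it from every $z^{(0)}\in\ker(B)$;*
3. *the equations (3) have a solution, and every solution has the flow $f^*=z^*+B^\dagger u$.*

*In particular, the IFN of [1] is well-posed and its output is $f^*$.*

The proof is in Appendix A.1. The idea is to replace the graph of each $h_e$ by the line of slope $d_{\min}$ through its current operating point. One application of $T$ solves the resulting linear network. A solution of (3) is a balanced flow that solves its own linear network. Comparing any two of these linear networks therefore covers iterates and solutions at once.

The constant $q$ is sharp on every graph with a cycle, since $h(y)=d_{\max}y$ gives $T(z)-T(z')=q(z-z')$ on $\ker(B)$.

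### 2.2 Computing the Potentials

The inequality behind Theorem 2.2 has a second term, which controls the potentials.

**Corollary 2.3** (Potentials). *In the setting of Theorem 2.2, let $(f^*,x^*)$ solve (3), and define*

$$f^{(k)}=z^{(k)}+B^\dagger u,\qquad x^{(k)}=L^\dagger B[a]\,h^{-1}\big([a]^{-1}f^{(k)}\big).$$

*Then for all $k\ge0$,*

$$\|f^{(k+1)}-f^*\|^2+d_{\min}^2\,(x^{(k)}-x^*)^\top L\,(x^{(k)}-x^*)\le q^{2k+2}\,\|f^{(0)}-f^*\|^2 .$$

*If $x^*$ is shifted by a constant so that $x^*\in\mathbb 1^\perp$, then $x^{(k)}\to x^*$.*

These potentials cost nothing extra, because $d_{\min}x^{(k)}$ is the least squares solution already computed on line 7 of [1, Algorithm 1].

## 3 Comparison with Earlier Proofs

We know of three other routes to Theorem 2.2. All of them, like ours, rest on the slope bounds, the orthogonality of cycle flows and potential differences, and the Banach theorem. They differ in what else they need.

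**The Jacobian Route** The proof in [1] differentiates $T$, conjugates by $[a]^{1/2}$, and recognizes the conjugate of $P$ as symmetric and idempotent. It bounds the spectral norm of the Jacobian and passes from that bound to a Lipschitz constant. It then uses $\ker(P[a])=\operatorname{Img}(B^\top)$ to identify fixed points with solutions. None of these steps appears in Appendix A.1.

**The Optimization Route** Up to the shift by $B^\dagger u$, the map $T$ is a projected gradient step, in the weighted inner product, for the energy $\sum_e\int_0^{f_e}h_e^{-1}(s/a_e)\,ds$. The factor $q$ then matches the known rate for smooth, strongly convex functions [8]. That rate contains the difficulty, and optimality conditions are still needed to recover (3).

**The Composition Route** The shortest earlier argument that we know of is the one in the style of [9, 10], transferred to networks. It shows that the map inside the parentheses in (4) contracts each coordinate, and that $P$ is a weighted orthogonal projection and hence nonexpansive. For statement 3, it determines which vectors $P$ fixes and which it annihilates. It then proves both that fixed points give solutions and that solutions give fixed points.

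Our proof keeps the coordinate estimate and the orthogonality computation from this route, and it applies them to an equation that solutions of (3) satisfy by definition. Uniqueness becomes a special case of the contraction inequality. The description of the kernel and fixed space of $P$ disappears, as does the argument that solutions give fixed points. Beyond the formula for $P$, the only property used is $BP=0$. This saving is smaller than the saving over [1]: it removes steps from the classical argument but relies on the same mechanism.

## 4 Conclusion

We have derived the contraction, convergence, and well-posedness statements for implicit flow networks from a single comparison of two linear networks. The same comparison handles nondifferentiable, edge-dependent flow functions with bounded slopes and controls the potentials.

Like [1], the argument needs global slope bounds that are positive and finite. It does not apply directly to the sine law of AC power flow or to the Hazen–Williams law, both of which violate (2).

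## A Proofs

### A.1 Proof of Theorem 2.2

Write $d=d_{\min}$. Call a triple $(f,g,x)$ a *step* if

$$Bg=u,\qquad g-d[a]B^\top x=f-d[a]y,\qquad\text{where }y=h^{-1}([a]^{-1}f). \tag{5}$$

For $z\in\ker(B)$, the definition (4) and the identities (1) say that $(z+B^\dagger u,\ T(z)+B^\dagger u,\ x)$ is a step, with $x=L^\dagger B[a]y$.

Take any two steps, and let $\Delta$ denote the difference between them. By (2), $\Delta f_e=\kappa_ea_e\Delta y_e$ for some $\kappa_e\in[d,d_{\max}]$. Subtracting the two copies of (5) thus gives, on each edge,

$$\Delta g_e-d\,a_e(B^\top\Delta x)_e=(1-d/\kappa_e)\,\Delta f_e,\qquad 0\le 1-d/\kappa_e\le q .$$

Square, divide by $a_e$, and sum over $e$. The cross term is $-2d\,(B\Delta g)^\top\Delta x=0$, so

$$\|\Delta g\|^2+d^2\,\Delta x^\top L\,\Delta x\le q^2\,\|\Delta f\|^2 . \tag{6}$$

Applying (6) to the steps from $z$ and $z'$ proves statement 1. Since $q<1$, the Banach theorem on $\ker(B)$ proves statement 2.

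For statement 3, set $g=f$ in (5). It becomes $Bf=u$ and $B^\top x=y$, which is (3). The step from the fixed point $z^*$ has $g=f=f^*$, so it supplies a solution. For any two solutions, (6) gives $\|\Delta f\|\le q\|\Delta f\|$, so their flows are equal. ∎

### A.2 Proof of Corollary 2.3

Apply (6) to the steps $(f^{(k)},f^{(k+1)},x^{(k)})$ and $(f^*,f^*,x^*)$, and use $\|f^{(k)}-f^*\|\le q^k\|f^{(0)}-f^*\|$ from Theorem 2.2. This proves the inequality. Each $x^{(k)}$ lies in $\operatorname{Img}(L^\dagger)=\mathbb 1^\perp$, where $L$ is positive definite, so $x^{(k)}\to x^*$ when $x^*\in\mathbb 1^\perp$. ∎
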